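# StaySafe: Global Safe Policy Search for Rigid-Body Robots from Polynomially Many Experiments near a Controllable Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning methods such as GoSafe are guaranteed to find the best policy only if it can be reached by gradually expanding a safe region, and the cost of this expansion can grow exponentially with the state dimension. We remove both limitations for robots made of rigid links. The robot is a tree of $n$ joints with unknown geometry, inertia, viscous friction, and quadric obstacles, and it may be underactuated. We assume coarse bounds, a backup policy and repeatable resets near one equilibrium, and a controllable frictionless linearization there. Our algorithm, StaySafe, probes only near this equilibrium and never violates a constraint. With high probability, it returns a safe policy whose reward is within $\epsilon$ of the best reward that any policy can guarantee, with constraint margin $\epsilon$, under disturbances of size $\epsilon$. The number of noisy experiments is polynomial in $n$ and in the assumed bounds, and quadratic in $1/\epsilon$. The proof rests on a noncommutative Turán inequality, which shows that robot dynamics extrapolate like polynomials of a degree independent of $n$. The constants are large, and we do not bound computation time.

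## I. Introduction

A robot that learns on hardware must not break while it learns. SafeOpt [1], [2] ensures this by trying only parameters close to ones already known to be safe. It therefore remains in one region of the parameter space.

Baumann, Marco, Turchetta, and Trimpe introduced GoSafe [3] to leave this region. GoSafe also varies the initial condition, learns backup policies, and uses them to interrupt risky experiments. Its guarantee has two limitations. Global optimality requires the optimal trajectory to avoid the border of the region for which backups can be learned [3, Cor. 1]. Moreover, this region is explored on a grid whose size is exponential in the number of joints.

GoSafe treats the robot as a general Lipschitz system. We ask whether the limitations remain if we know that the robot consists of rigid links, but know neither their geometry nor their masses. The dynamics are then analytic, so exact local data determine them. The difficulty is noise. The equations of motion involve trigonometric polynomials whose degree grows with $n$, and extrapolating them can amplify errors exponentially. For example, the potential energies of two robots can differ by $\sin^{2n}(t/2)$ along the line $q=(t,\ldots,t)$. This difference is exponentially small near $t=0$ and equals one at $t=\pi$.

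Our main finding is that such a difference cannot be hidden in all directions at once. Varying the initial condition, which GoSafe does to learn backups, therefore reveals the whole robot, even if the variations are confined to a small neighborhood.

**Contributions.** We prove three results.

- For any two robots with the same tree, the differences of their inertia matrices, potentials, and obstacle constraints obey an extrapolation inequality with exponent 32, regardless of the number of joints (Theorem 1). No genericity is required.
- Given coarse bounds, a local backup, repeatable resets, and a controllability condition at one equilibrium, polynomially many safe experiments certify all robustly safe policies and identify a nearly best one (Theorem 2). The condition on the optimal trajectory in [3] is replaced by a positive safety margin (Corollary 1). The number of experiments does not depend on the policy class.
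- Gaussian process (GP) confidence intervals cannot provide the same uniform accuracy. Any kernel and norm bound that are valid for our whole class need exponentially many samples to do so (Proposition 1).

**Related work.** GoSafeOpt [4] avoids the state grid of GoSafe, but still requires the optimum to be discoverable with the learned backups. Recent model-based methods compete with policies that are path-connected to the initial safe ones [5], [6]. The sample complexity in [5] is expressed through a kernel's information capacity. The method in [7] expands a feasible zone until it reaches a fixed point. These works cover systems that are not rigid, which we do not. Safe identification with a focus on linear systems is studied in [8].

When the kinematics are known, identifying a robot is a linear regression [9]. Its conditioning is optimized numerically [10], and its null space is understood exactly [11]. Musavi et al. [12] prove finite-sample rates for known analytic features, but leave the dependence of the excitation constants on the dimension open. To our knowledge, no polynomial bound for local experiments was available for general rigid-body trees, even with known kinematics.

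Our main tool extends Turán's inequality for exponential sums [13] to products of noncommuting matrices. Its error-free case is a form of the rank concentration used in polynomial identity testing [14]. Chen and Moitra [15] proved a related stability result in the commutative setting of mixtures of product distributions. We need a noncommutative bound that is linear in the error and has no condition number. Its proof borrows the orthogonalization step of Arnoldi's iteration [16].

## II. Problem Setting

We consider $n$ rigid links attached to a fixed base by revolute or prismatic joints, forming a tree. With joint coordinates $q$, velocities $v=\dot q$, and state $x=(q,v)$, the dynamics are

$$M(q)\dot v+h(q,v)+Dv+\nabla U(q)=Bu. \tag{1}$$

Here, $M$ is the inertia matrix, $h$ contains the Coriolis and centrifugal forces, $D$ is a constant friction matrix, and $U$ is the gravitational potential with $U(0)=0$. The $m\le n$ columns of $B$ are the coordinate vectors of the actuated joints. We write $z(x,u)$ for the acceleration $\dot v$. The tree and $B$ are known. The joint types and axes, the link shapes and masses, gravity, and $D$ are unknown.

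Safety means that $x(t)\in\mathcal X$ and $\bar g_i(q(t))\ge0$ for all $i$ in a finite set $\mathcal I_g$. The closed set $\mathcal X$ is known and describes, e.g., joint and speed limits. Each $\bar g_i$ is an unknown polynomial of degree at most two in the position of an unknown point on a link. This covers walls, balls, cylinders, and ellipsoids. We denote a robot together with its constraints by $\theta$.

We collect all prior bounds in one known number $\kappa\ge2$. Unmarked norms are Euclidean or spectral. Let $\mathcal Q=[-\kappa,\kappa]^n$ and $\mathcal Z=[-\kappa,\kappa]^{2n+m}$.

**Assumption 1 (Bounds).** The robot lies in the class $\Theta$ of robots with the given tree and $B$ for which, on $\mathcal Q$,

$$\kappa^{-1}I\preceq M\preceq\kappa I,\qquad |U|\le\kappa,\qquad|\bar g_i|\le\kappa,\qquad\|D\|\le\kappa.$$

Further, $\mathcal X\subset(-\kappa,\kappa)^{2n}$, and admissible inputs lie in $[-\kappa,\kappa]^m$.

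**Assumption 2 (Seed).** The state $x=0$ is an equilibrium for a known input $u_0$, and all inputs with $\|u-u_0\|\le1/\kappa$ are admissible. A known backup policy is safe from every state with $\|x\|\le1/\kappa$.

**Assumption 3 (Resets).** A command $y\in\mathbb R^\ell$ with $\|y\|\le1/\kappa$, where $\ell\le n\kappa$, brings the robot to a state $\Phi(y)$ without violating a constraint. The map $\Phi$ may be unknown. It satisfies $\Phi(0)=0$, its partial derivatives up to order 34 are continuous and bounded by $\kappa$, and $\Phi'(0)$ has a right inverse of norm at most $\kappa$.

The exact resets of GoSafe correspond to $\Phi(y)=y$. A robot whose linearization is controllable can also realize $\Phi$ with its own motors. It starts at $x=0$ and adds to $u_0$ a combination, with coefficients $y$, of fixed signals whose linearized responses span the state space. In this case, $\kappa$ must cover the constants of the resulting map.

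**Assumption 4 (No hidden mode).** With $H=\nabla^2U(0)$, all $\lambda\in\mathbb R$ and $p\in\mathbb R^n$ satisfy

$$\|(H-\lambda M(0))p\|+\|B^\top p\|\ge\|p\|/\kappa. \tag{2}$$

This is a quantitative Hautus test for the frictionless linearization. It holds automatically for fully actuated robots.

During an experiment, we can sample the state and the values $\bar g_i$. Each measured coordinate has a zero-mean, $\sigma$-sub-Gaussian error, independent between experiments.

A policy $u=\pi(x;a)$ is locally Lipschitz in $x$ and takes admissible values. Its parameter $a$ ranges over an arbitrary set $\mathcal A$. The task starts at a state $x_0\in\mathcal X$, which need not be near the seed, and has a finite or infinite horizon. The reward is a known bounded functional of the policy and the trajectory.

For $e\ge0$, an *$e$-trajectory* of $a$ is an absolutely continuous curve in $[-\kappa,\kappa]^{2n}$, defined on an initial part of the horizon, with

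$$x(0)=x_0,\qquad\dot q=v,\qquad\|\dot v-z(x,\pi(x;a))\|_\infty\le e\quad\text{a.e.}$$

Let $S_e$ be the set of parameters all of whose $e$-trajectories stay in $\mathcal X$ and satisfy $\bar g_i\ge e$ for all $i$. For $a\in S_e$, let $f_e(a)$ be the infimum of the reward over the $e$-trajectories that cover the whole horizon. Such trajectories exist because $\mathcal X$ lies in the open box. Thus, $S_0$ is the set of all safe parameters and $f=f_0$ is their reward. We aim to compete with all of $S_\epsilon$ for a given $\epsilon>0$.

## III. Preliminaries

**Rigid-body dynamics.** We recall the standard formulas [17], [18]. Joint $i$ has a twist $\xi_i$, a $4\times4$ matrix with skew-symmetric upper-left $3\times3$ block and zero last row. The rigid motion $T_i(t)=\exp(t\xi_i)$ rotates by the angle $t$ about the joint axis, or translates by $t$ along it.

Write $i\preceq k$ if joint $i$ lies on the path from the base to link $k$, including $i=k$. A point of link $k$ with homogeneous coordinates $p$ at $q=0$ moves to $P_k(q)p$. Here, $P_k=\prod_{i\preceq k}T_i(q_i)$, ordered from the base outward. With the pseudo-inertia $J_k=\int pp^\top\mathrm dm$ of link $k$,

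$$M_{ij}=\sum_k\operatorname{tr}\big(\partial_iP_k\,J_k\,\partial_jP_k^\top\big),\qquad U=\sum_k\gamma^\top(P_k-I)J_k\mathbf e_4, \tag{3}$$

where $\gamma$ encodes gravity. Each constraint has the form

$$\bar g=\operatorname{tr}\big(QP_kpp^\top P_k^\top\big) \tag{4}$$

for some link $k$, point $p$, and matrix $Q$. Finally, $h_k=\sum_{i,j}\Gamma_{kij}v_iv_j$, where

$$\Gamma_{kij}=\tfrac12(\partial_iM_{kj}+\partial_jM_{ki}-\partial_kM_{ij}),\qquad\text{so that}\qquad\partial_iM_{kj}=\Gamma_{kij}+\Gamma_{jik}. \tag{5}$$

**Chain functions.** We call

$$\phi(t_1,\ldots,t_k)=c^\top A_1(t_1)\cdots A_k(t_k)b$$

a *chain function of width $w$* if $b,c\in\mathbb R^w$ and the following hold. Each $A_i$ is a one-parameter group, i.e., $A_i(0)=I$ and $A_i(t+t')=A_i(t)A_i(t')$. Further, all matrices $A_i(t)$ are block upper triangular for one common partition, with orthogonal diagonal blocks. The motions $T_i(t)$ are an example with $w=4$.

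## IV. Global Optimization from Local Experiments

We first describe StaySafe, then state its guarantees, and finally discuss their practical scope.

### A. Optimization Framework

Let $C_1$ be a sufficiently large absolute constant, determined in the appendix, and set

$$s=(n\kappa)^{-C_1},\qquad\tau=s^{34},\qquad\eta=s^{69}\epsilon,\qquad\mathcal D=\{s\alpha:\alpha\in\mathbb N_0^{\ell+m},\ \|\alpha\|_1\le33\}.$$

For a confidence parameter $\delta\in(0,1)$, let

$$N_{\rm r}=1+\Big\lceil2\sigma^2\eta^{-2}\ln\big(2|\mathcal D|(3n+|\mathcal I_g|)/\delta\big)\Big\rceil.$$

StaySafe has three stages.

**Probing.** For each $(y,\tilde u)\in\mathcal D$, repeat the following experiment $N_{\rm r}$ times and average the measurements.

1. Reset with the command $y$, and measure $x$ and all $\bar g_i$.
2. Apply the constant input $u_0+\tilde u$ for time $\tau$, and measure $v$.
3. Switch to the backup policy.

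**Fitting.** Choose any $\hat\theta\in\Theta$ and, for each design point, an initial state of norm at most $1/(2\kappa)$, such that the simulated noise-free measurements match all averages within $\eta$. If there is no such choice, return no policy.

**Global search.** Let $\hat S$ and $\hat f$ be $S_{3\epsilon/4}$ and $f_{3\epsilon/4}$ for the model $\hat\theta$. Return $\hat a\in\hat S$ with $\hat f(\hat a)\ge\sup_{\hat S}\hat f-\epsilon$. If $\hat S$ is empty, return no policy. This stage needs no experiments.

### B. Theoretical Guarantees

We give proof outlines for the two theorems here and complete proofs in the appendix. The first theorem needs none of Assumptions 1–4.

**Theorem 1.** *Consider any two rigid-body robots with the same tree. Let $\phi$ be the difference of corresponding entries of their inertia matrices, of their potentials, or of two constraints of the form (4). Then, for all $q\in\mathbb R^n$ and $r>0$,*

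$$|\phi(q)|\le(2n+1)\Big[132\Big(1+\frac{\|q\|_1}{r}\Big)\Big]^{32}\sup_{\|q'\|_1\le r}|\phi(q')|. \tag{6}$$

*For a serial chain, the factor $2n+1$ can be omitted.*

*Proof outline.* A matrix coefficient of a long product of $w\times w$ contractions is controlled by those of the subproducts with fewer than $w$ factors. If we cut a large motion into small consecutive motions, these subproducts are configurations near $q=0$. Along each path of the tree, (3) and (4) are built from chain functions of bounded width. A telescoping sum combines the paths.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumptions 1–4, the following hold for all $\epsilon>0$ and $\delta\in(0,1)$.*

*(i) StaySafe never violates a constraint during its experiments, and their number is at most*

$$(n\kappa)^C\Big(1+\frac{\sigma^2}{\epsilon^2}\ln\frac{2+|\mathcal I_g|}{\delta}\Big). \tag{7}$$

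*(ii) With probability at least $1-\delta$, the model predicts all accelerations on $\mathcal Z$ and all constraint values on $\mathcal Q$ within $\epsilon/4$ in each coordinate. In this event,*

$$S_\epsilon\subseteq\hat S\subseteq S_{\epsilon/2},$$

*and, if $S_\epsilon\neq\varnothing$, the returned policy satisfies*

$$f(\hat a)\ge\sup_{a\in S_\epsilon}f_\epsilon(a)-\epsilon.$$

*Proof outline.* Each probe is too short to leave the region covered by the backup. Finite differences of the data bound the derivatives of the acceleration error at the equilibrium. Assumption 4 and the symmetry of inertia and stiffness turn these into bounds on the derivatives of the errors in $M$ and $U$, also for passive joints. Theorem 1 extends the bounds to the whole workspace.

The event in (ii) does not involve $\mathcal A$, $x_0$, the horizon, or the reward. One data set therefore serves all tasks. We obtain the following counterpart of [3, Cor. 1].

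**Corollary 1.** *Let Assumptions 1–4 hold. Let $a^*$ be any policy, e.g., a global optimum, whose trajectory has distance at least $\mu>0$ from the complement of $\mathcal X$ and satisfies $\bar g_i\ge\mu$ for all $i$. Let $L\ge1$ be such that, for $e\le\mu/(2L)$, its $e$-trajectories deviate from this trajectory by at most $Le$ in state, constraint values, and reward. Then StaySafe with $\epsilon=\mu/(2L)$ returns, with probability at least $1-\delta$, a safe policy with $f(\hat a)\ge f(a^*)-\mu$.*

*Proof.* The $\epsilon$-trajectories of $a^*$ stay in $\mathcal X$ and satisfy $\bar g_i\ge\mu/2\ge\epsilon$. Hence, $a^*\in S_\epsilon$ and $f_\epsilon(a^*)\ge f(a^*)-\mu/2$. Apply Theorem 2. ∎

For a finite horizon and a reward that is Lipschitz in the trajectory, such an $L$ exists by Grönwall's inequality. It is the sensitivity of this one closed loop and can grow exponentially with the horizon. No path of safe policies to $a^*$ is needed, and no backup along its trajectory.

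### C. Practical Considerations

**Constants.** The exponent $C$ from our proof is large, and the prescribed $s$ and $\tau$ are not usable on hardware. Theorem 2 establishes polynomial scaling in $n$ and $\kappa$. For a robot with a nearly hidden mode or a tiny backup region, $\kappa$ is itself large.

**Computation.** Fitting and global search are nonconvex problems. We count only experiments.

**Model mismatch.** The accuracy proof uses only that the averages are within $\eta$ of a rigid model's predictions. With four times as many repetitions, it tolerates a bias of $\eta/2$. Contacts, closed kinematic loops, and dry friction are not covered.

## V. Examples and Comparison

**Furuta pendulum.** At the upright equilibrium of the platform used in [3], we have $B=(1,0)^\top$, $H=\operatorname{diag}(0,-k)$ with $k>0$, and $M_{12}(0)\neq0$. Suppose the left side of (2) vanishes for some $p\neq0$. Then $p_1=0$, the first row gives $\lambda=0$, and the second row gives $kp_2=0$, a contradiction. By compactness, and since large $|\lambda|$ is harmless, (2) holds for some $\kappa$. Hence, within model (1) and Assumptions 1–3, probes around the upright position also certify robustly safe swing-up policies.

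**Extrapolation along a line.** Take a serial chain whose joints share one horizontal axis. Placing the centers of mass suitably gives

$$U(q)=\sum_{k=1}^nb_k\big(\cos(q_1+\cdots+q_k)-1\big)$$

for any real $b_k$. We can thus arrange $U(t,\ldots,t)=\sin^{2n}(t/2)$, whereas a balanced chain has $U=0$. So (6) would be false for large $n$ if the supremum were restricted to the line through $0$ and $q$.

**Gaussian processes.** GP-based safety proofs assume a bound $\beta$ on the norm of the unknown function in a reproducing kernel Hilbert space (RKHS). They use confidence intervals of half-width at least $\beta\sigma_N(q)$, where $\sigma_N$ is the posterior standard deviation after $N$ samples. The next result adapts a classical dimension argument [19].

**Proposition 1.** *Let the tree be a serial chain with $n\ge2$, and let $\kappa\ge n^2$. Suppose the RKHS ball of radius $\beta$ of a kernel on $\mathcal Q$ contains the constraint functions of all robots in $\Theta$. Then, after any $N\le2^{n-2}$ samples, at any locations, $\beta\sigma_N(q)\ge1/2$ for some $q\in\mathcal Q$.*

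*Proof.* Let all joints rotate about one vertical axis, with orientations $\varsigma\in\{\pm1\}^n$ and $\varsigma_1=1$. Give each link unit moment of inertia. Then $U=0$ and $I/4\preceq M\preceq n^2I$. A wall and a point on the last link give the constraint $g_\varsigma(q)=\cos(\varsigma^\top q)$.

The $2^{n-1}$ functions $\sqrt2g_\varsigma$ are orthonormal for the uniform measure on $\{0,\pm2\pi/3\}^n$. Their squared projections onto any space of dimension at most $N$ sum to at most $N$. Thus, some $g_\varsigma$ has $L^2$-distance at least $1/2$ from the span of the GP weight functions $w_1,\ldots,w_N$.

On the other hand, for the kernel $k$ and sample locations $q^j$, the RKHS norm of $k(\cdot,q)-\sum_jw_j(q)k(\cdot,q^j)$ is at most $\sigma_N(q)$. Hence, $|g_\varsigma(q)-\sum_jw_j(q)g_\varsigma(q^j)|\le\beta\sigma_N(q)$ for all $q$, which proves the claim. ∎

This rules out the uniform accuracy of Theorem 2(ii) for such intervals. It does not exclude that a GP method solves a particular task quickly.

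## VI. Conclusions

For rigid-body trees with a backup and resets near a controllable equilibrium, safe global policy search needs neither connectivity of the safe policies nor exponentially many experiments. Local variations of the initial condition determine the dynamics and the quadric obstacles everywhere, with polynomial amplification of noise. The best exponent in (6), efficient fitting, and the extension to contacts remain open.

## References

[1] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," ICML, 2015.

[2] F. Berkenkamp, A. P. Schoellig, and A. Krause, "Safe controller optimization for quadrotors with Gaussian processes," ICRA, 2016.

[3] D. Baumann, A. Marco, M. Turchetta, and S. Trimpe, "GoSafe: Globally optimal safe robot learning," ICRA, 2021.

[4] B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe, and D. Baumann, "GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems," *Artificial Intelligence*, 2023.

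[5] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650.

[6] L. Vignola, B. D. Lee, M. Prajapat, M. Wendl, M. Zeilinger, A. Krause, and Y. As, "Sampling-based safe reinforcement learning," arXiv:2605.19469.

[7] Y. Yang, Z. Zheng, and S. E. Li, "On the equilibrium between feasible zone and uncertain model in safe exploration," arXiv:2602.00636.

[8] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu, "Safely learning dynamical systems," arXiv:2305.12284.

[9] C. G. Atkeson, C. H. An, and J. M. Hollerbach, "Estimation of inertial parameters of manipulator loads and links," *Int. J. Robotics Research*, 1986.

[10] M. Gautier and W. Khalil, "Exciting trajectories for the identification of base inertial parameters of robots," *Int. J. Robotics Research*, 1992.

[11] P. M. Wensing, G. Niemeyer, and J.-J. E. Slotine, "Observability in inertial parameter identification," arXiv:1711.03896.

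[12] N. Musavi, Z. Guo, G. Dullerud, and Y. Li, "Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees," arXiv:2411.00656.

[13] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[14] M. Agrawal, R. Gurjar, A. Korwar, and N. Saxena, "Hitting-sets for ROABP and sum of set-multilinear circuits," arXiv:1406.7535.

[15] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," STOC, 2019.

[16] W. E. Arnoldi, "The principle of minimized iterations in the solution of the matrix eigenvalue problem," *Quart. Appl. Math.*, 1951.

[17] R. M. Murray, Z. Li, and S. S. Sastry, *A Mathematical Introduction to Robotic Manipulation*. CRC Press, 1994.

[18] J. M. Hollerbach, "A recursive Lagrangian formulation of manipulator dynamics and a comparative study of dynamics formulation complexity," *IEEE Trans. Syst., Man, Cybern.*, 1980.

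[19] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, 1993.

## Appendix

### A. Extended Proof of Theorem 1

We start with the inequality for matrix products. For $K\subseteq\{1,\ldots,N\}$, let $G_K$ denote the product of the $G_l$ with $l\in K$, with indices increasing from left to right. We set $G_\varnothing=I$.

**Lemma 1.** *Let $G_1,\ldots,G_N$ be $w\times w$ matrices of norm at most one, and let $b,c\in\mathbb R^w$. Then*

$$|c^\top G_1\cdots G_Nb|\le(1+3N)^{w-1}\max_{|K|\le w-1}|c^\top G_Kb|.$$

*Proof.* Define the seminorms

$$|y|_{k,j}=\max\{|c^\top G_Ky|:K\subseteq\{1,\ldots,k\},\ |K|\le j\}.$$

We prove the following claim by induction on $k$, for all $j\ge0$ and $\nu\ge0$.

> Let $V$ be a subspace of codimension at most $j$, and let $y\in V$. Suppose $|y'|_{k,j}\le\nu$ for all $y'\in V$ with $\|y'\|\le\|y\|$. Then $|c^\top G_1\cdots G_ky|\le(1+3k)^j\nu$.

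For $k=0$, this follows from $K=\varnothing$. For $k\ge1$, write $G_ky=y_1+p$ with $y_1\in V$ and $p\perp V$. Both parts have norm at most $\|y\|$. The induction hypothesis gives

$$|c^\top G_1\cdots G_{k-1}y_1|\le(3k-2)^j\nu.$$

If $p=0$, we are done. Otherwise, $j\ge1$ and $V'=V+\mathbb Rp$ has codimension at most $j-1$. Further,

$$|p|_{k-1,j-1}\le|G_ky|_{k-1,j-1}+|y_1|_{k-1,j-1}\le|y|_{k,j}+|y_1|_{k,j}\le2\nu.$$

By orthogonality, every $y'\in V'$ with $\|y'\|\le\|p\|$ equals $y_2+\lambda p$ with $y_2\in V$, $\|y_2\|\le\|y\|$, and $|\lambda|\le1$. Thus, $|y'|_{k-1,j-1}\le3\nu$. The induction hypothesis for $V'$ and $p$ gives

$$|c^\top G_1\cdots G_{k-1}p|\le3(3k-2)^{j-1}\nu.$$

The two bounds sum to $(3k+1)(3k-2)^{j-1}\nu$, which proves the claim. For $b\ne0$, the lemma is the case $V=\mathbb Rb$, $y=b$, $k=N$, and $j=w-1$. For $b=0$, it is trivial. ∎

The bound does not involve $\|b\|$ or $\|c\|$. This allows arbitrary changes of basis in the next step.

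**Lemma 2.** *A chain function of width $w\ge2$ satisfies, for all $t$ and $r>0$,*

$$|\phi(t)|\le\big[3w(1+\|t\|_1/r)\big]^{w-1}\sup_{\|t'\|_1\le r}|\phi(t')|.$$

*Proof.* Let $t\neq0$. Place intervals of lengths $|t_1|,\ldots,|t_k|$ end to end, and cut their union into $N=\lceil(w-1)\|t\|_1/r\rceil$ equal pieces. Let $t_i^l$ be the length of the overlap of interval $i$ with piece $l$, taken with the sign of $t_i$. Set $G_l=A_1(t_1^l)\cdots A_k(t_k^l)$.

The pieces respect the order of the intervals, so the group property gives

$$c^\top G_Kb=\phi\Big(\sum_{l\in K}t^l\Big).$$

For $K=\{1,\ldots,N\}$, this is $\phi(t)$. For $|K|\le w-1$, the argument has $1$-norm at most $r$.

Now rescale the $j$th block of basis vectors by $\nu^j$, and transform $b$ and $c$ accordingly. This preserves all numbers $c^\top G_Kb$ and multiplies block $(i,j)$ of each $G_l$ by $\nu^{j-i}$. As $\nu\to0$, each $G_l$ tends to an orthogonal matrix. For any $\lambda>1$, we may therefore assume $\|G_l\|\le\lambda$ for all $l$. Lemma 1, applied to the $G_l/\lambda$, yields

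$$|\phi(t)|\le\lambda^N(1+3N)^{w-1}\sup_{\|t'\|_1\le r}|\phi(t')|.$$

Let $\lambda\to1$ and use $1+3N\le3w(1+\|t\|_1/r)$. ∎

To apply this to robots, we need two closure properties.

**Lemma 3.** *A sum or difference of chain functions of widths $w$ and $w'$, with the same order of variables, has width $w+w'$. Further, if the $A_i$ are as in a chain function of width $w$, then*

$$c_0+\sum_{l=1}^kc^\top A_1(t_1)\cdots A_l(t_l)b_l$$

*has width $w+1$ for all $c_0\in\mathbb R$ and $b_l\in\mathbb R^w$.*

*Proof.* For the first statement, take direct sums. For the second, let $\bar b_i=\sum_{l\ge i}b_l$, and consider the affine maps

$$y\mapsto A_i(t)(y+\bar b_i)-\bar b_i.$$

In homogeneous coordinates, these are one-parameter groups of the required form, with one more diagonal block equal to $1$. By backward induction on $i$, applying maps $k,\ldots,i$ in turn to $y=0$ gives $\sum_{l\ge i}A_i\cdots A_lb_l-\bar b_i$. Take $i=1$. The homogeneous coordinate supplies the remaining constant. ∎

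We next treat configurations in which only the joints of one path move.

**Lemma 4.** *If $q$ is supported on a path $\Pi$ starting at the base, then (6) holds without the factor $2n+1$.*

*Proof.* Consider the actions $p\mapsto Tp$ on $\mathbb R^4$, $\xi\mapsto T\xi T^{-1}$ on twists, and $J\mapsto TJT^\top$ on symmetric $4\times4$ matrices. Their dimensions are 4, 6, and 10. Let $R$ be the rotation part of $T$. Each action is block upper triangular:

- On points, the diagonal blocks are $R$ and $1$.
- On twists, ordered as translation part and skew part $\Omega$, they are $R$ and $\Omega\mapsto R\Omega R^\top$.
- On symmetric matrices, ordered as upper-left block $\Sigma$, off-diagonal column, and last entry, they are $\Sigma\mapsto R\Sigma R^\top$, $R$, and $1$.

All these blocks are orthogonal for the Euclidean or Frobenius inner product.

Set all joints outside $\Pi$ to zero. Each $P_k$ is then a product over an initial segment of $\Pi$. By (3), (4), and Lemma 3, $U$ has width 5 and each constraint has width 10. Their differences have widths 10 and 20, and Lemma 2 proves the claim for them.

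The entry $M_{ij}$ vanishes unless $i$ and $j$ are comparable, so let $i\preceq j$. Write $P_{jk}=\prod_{j\prec l\preceq k}T_l(q_l)$. Only links $k\succeq j$ contribute to (3), and for them

$$\partial_iP_k=P_j\,(P_{ij}^{-1}\xi_iP_{ij})\,P_{jk},\qquad\partial_jP_k=P_j\,\xi_j\,P_{jk}.$$

Twists have zero last row, and the upper-left block of $P_j^\top P_j$ is $I$. Hence, $P_j$ cancels in the trace:

$$M_{ij}=\operatorname{tr}\Big[\big(P_{ij}^{-1}\xi_iP_{ij}\big)\Big(\sum_{k\succeq j}P_{jk}J_kP_{jk}^\top\Big)\xi_j^\top\Big].$$

The first factor depends only on the joints $l\in\Pi$ with $i\prec l\preceq j$. In these variables, taken in reverse order, $M_{ij}$ has width 6. The second factor depends only on the joints $l\in\Pi$ with $l\succ j$. In these variables, $M_{ij}$ has width 11 by Lemma 3.

Both robots have the same two groups of variables, so $\phi$ has widths 12 and 22 in them. Apply Lemma 2 with radius $r/2$ to the first group and then to the second. The resulting factor is at most

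$$\big[36(1+2\|q\|_1/r)\big]^{11}\big[66(1+2\|q\|_1/r)\big]^{21}\le\big[132(1+\|q\|_1/r)\big]^{32}.\qquad∎$$

This proves Theorem 1 for serial chains. For a tree, let $q^{\preceq l}$ and $q^{\prec l}$ be obtained from $q$ by keeping only the joints $i\preceq l$ and $i\prec l$, respectively. By (3) and (4), $\phi$ is a sum of terms that each depend on one path from the base. Therefore,

$$\phi(q)=\phi(0)+\sum_{l=1}^n\big[\phi(q^{\preceq l})-\phi(q^{\prec l})\big].$$

Indeed, for each such term, the brackets vanish off its path and telescope along it. Applying Lemma 4 to the $2n+1$ values on the right proves Theorem 1. ∎

### B. Extended Proof of Theorem 2

We write $X\lesssim Y$ if $X\le(n\kappa)^{C'}Y$ for an absolute constant $C'$ that does not depend on $C_1$.

Fix any $\hat\theta\in\Theta$. Hats mark its quantities, and $\Delta$ denotes their difference from those of the true robot. Let $d$ be the largest absolute value on $\mathcal Q$ of $\Delta U$, the $\Delta\bar g_i$, and the entries of $\Delta M$ and $\Delta D$. For a function $\psi$, let $[\psi]_k$ be the largest absolute value of a partial derivative of order at most $k$ of any component, evaluated at $x=0$, $u=u_0$.

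Subtracting the two equations of motion gives

$$\rho:=-\hat M\Delta z=\Delta M\,z+\Delta h+\Delta D\,v+\nabla\Delta U. \tag{8}$$

We first bound all derivatives of the error in terms of $d$.

**Lemma 5.** *On $\mathcal Z$, the derivatives of order at most 34 of $z$, $\hat z$, $\hat M$, $\hat M^{-1}$, and the constraints of $\hat\theta$ are $\lesssim1$. Those of $\Delta z$ and $\Delta\bar g_i$ are $\lesssim d$.*

*Proof.* By (3) and (4), the functions $M_{ij}$, $U$, and $\bar g_i$ belong, in each variable separately, to

$$\operatorname{span}\{1,t,t^2,\cos t,\sin t,\cos2t,\sin2t\}.$$

This space is finite-dimensional and invariant under translation and differentiation. Thus, there is an absolute $C_0\ge1$ such that differentiation increases the supremum norm on any interval of length at least one by a factor of at most $C_0$. Consequently,

$$\sup_{\mathcal Q}|\partial^\alpha\phi|\le C_0^{\|\alpha\|_1}\sup_{\mathcal Q}|\phi| \tag{9}$$

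for these functions and their differences. The first claim follows from (1), (5), Assumption 1, and the product rule, using $\partial M^{-1}=-M^{-1}(\partial M)M^{-1}$. The second follows in the same way from (8) and $\Delta z=-\hat M^{-1}\rho$. ∎

For the converse, we must recover the inertia matrix although we cannot push on the passive joints. We do this first at the equilibrium.

**Lemma 6.** *We have $\|\Delta M(0)\|\lesssim[\rho]_1$.*

*Proof.* Let $X=\Delta M(0)$ and $M_0=M(0)$. At the equilibrium, $z=0$, $\partial_uz=M_0^{-1}B$, and $\partial_qz=-M_0^{-1}H$. Thus, at this point,

$$\partial_u\rho=XM_0^{-1}B,\qquad\partial_q\rho=-XM_0^{-1}H+\nabla^2\Delta U.$$

Set $W=M_0^{-1/2}$, $Y=WXW$, $\tilde H=WHW$, and $\tilde B=WB$. The Hessian of $\Delta U$ is symmetric and drops out of the skew-symmetric part of $\partial_q\rho$. Hence,

$$\|Y\tilde B\|+\|Y\tilde H-\tilde HY\|\lesssim[\rho]_1. \tag{10}$$

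Substituting $Wp$ for $p$ in (2) gives

$$\|(\tilde H-\lambda I)p\|+\|\tilde B^\top p\|\ge\kappa^{-2}\|p\|. \tag{11}$$

Split the ordered eigenvalues of $\tilde H$ into clusters at every gap larger than $1/(2n\kappa^2)$. Each cluster has diameter at most $1/(2\kappa^2)$. Let $E_j$ be the orthogonal spectral projectors of the clusters, and let $Y_j=E_jYE_j$.

In an eigenbasis of $\tilde H$, the commutator in (10) multiplies each entry of $Y$ by a difference of eigenvalues. Between clusters, this difference exceeds $1/(2n\kappa^2)$ in absolute value. Thus, $\|Y-\sum_jY_j\|\lesssim[\rho]_1$. Together with (10), this gives $\|Y_j\tilde B\|\lesssim[\rho]_1$ for each $j$.

Choosing $\lambda$ in cluster $j$, (11) shows that $\|\tilde B^\top p\|\ge\|p\|/(2\kappa^2)$ on the range of $E_j$. Since $Y_j$ is symmetric and maps into this range,

$$\|Y_j\|\le2\kappa^2\|\tilde B^\top Y_j\|\lesssim[\rho]_1.$$

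This bounds $Y$, and hence $X$. ∎

We can now show that finitely many derivatives at the equilibrium control the global error.

**Lemma 7.** *We have $d\lesssim\omega$, where $\omega$ is the largest of $[\Delta z]_{33}$ and the $[\Delta\bar g_i]_{33}$.*

*Proof.* By (8) and Lemma 5, $[\rho]_{33}\lesssim\omega$. Lemma 6 then gives $[\Delta M]_0\lesssim\omega$. Differentiating (8) twice in $v$ yields

$$2\Delta\Gamma_{kij}=\partial_{v_i}\partial_{v_j}\rho_k-(\Delta M\,\partial_{v_i}\partial_{v_j}z)_k.$$

With (5) and the product rule, this implies

$$[\Delta M]_{l+1}\lesssim[\rho]_{l+2}+[\Delta M]_l\qquad(0\le l\le31).$$

Hence, $[\Delta M]_{32}\lesssim\omega$.

At $v=0$, (8) reads $\nabla\Delta U=\rho-\Delta M\,z$. As $\Delta U(0)=0$, we get $[\Delta U]_{32}\lesssim\omega$. At the equilibrium, $\Delta D=\partial_v\rho-\Delta M\,\partial_vz$, so $\|\Delta D\|\lesssim\omega$.

It remains to show $\sup_{\mathcal Q}|\phi|\lesssim[\phi]_{32}$ for each difference $\phi$ in Theorem 1. Let $\Lambda_0=(2n+1)[132(1+n\kappa)]^{32}$, so that $\Lambda_0\lesssim1$. For $r\le1$, Theorem 1, Taylor's formula, and (9) give

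$$\sup_{\mathcal Q}|\phi|\le\Lambda_0r^{-32}\Big(3[\phi]_{32}+(C_0r)^{33}\sup_{\mathcal Q}|\phi|\Big).$$

Choose $r=1/(2\Lambda_0C_0^{33})$. The last term is then half of the left side, and $\Lambda_0r^{-32}\lesssim1$. ∎

Next, we check that the probes stay close to the equilibrium.

**Lemma 8.** *For sufficiently large $C_1$, all commands and inputs used in probing are admissible, and each probe starts with $\|x\|\le1/(2\kappa)$. From any such state and under any probing input, both the robot and the model keep $\|x\|\le1/\kappa$ for time $\tau$.*

*Proof.* Design points have $1$-norm at most $33s$. By Assumption 3, $\|\Phi(y)\|\le33\sqrt{2n}\,\kappa s$ whenever $\|y\|_1\le33s$. By Lemma 5, both vector fields are $\lesssim1$ on $\mathcal Z$. Since $\tau\le s=(n\kappa)^{-C_1}$, all claims hold for large $C_1$. ∎

The last lemma connects the data to the global error. All discretization errors in its proof are proportional to $d$, which is why $s$ and $\tau$ need not shrink with $\epsilon$.

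**Lemma 9.** *Let $C_1$ be sufficiently large. Suppose that $\hat\theta$, with initial states of norm at most $1/(2\kappa)$, reproduces all true noise-free measurements within $2\eta$. Then $\|\Delta z\|_\infty\le\epsilon/4$ on $\mathcal Z$ and $|\Delta\bar g_i|\le\epsilon/4$ on $\mathcal Q$.*

*Proof.* Fix a design point, with input $u$, true trajectory $x(t)$, and model trajectory $\hat x(t)$. Lemmas 5 and 8 and Grönwall's inequality give $\|\hat x(t)-x(t)\|\lesssim\eta+\tau d$ on $[0,\tau]$. Here, we use that $\tau$ times the Lipschitz constant is at most one. Further,

$$\big[\hat v-v\big]_{t=0}^{t=\tau}=\int_0^\tau\Delta z(x(t),u)\,\mathrm dt+\int_0^\tau\big(\hat z(\hat x(t),u)-\hat z(x(t),u)\big)\,\mathrm dt.$$

The left side is at most $4\eta$ in each coordinate. The first integral differs from $\tau\Delta z(x(0),u)$ by $\lesssim\tau^2d$, and the second is $\lesssim\tau\eta+\tau^2d$. Also, $|\Delta\bar g_i(q(0))|\lesssim\eta$, because the initial states and the initial constraint values agree within $2\eta$.

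Let $\psi$ be a component of $\Delta z$ or one of the $\Delta\bar g_i$, and set $\chi(y,\tilde u)=\psi(\Phi(y),u_0+\tilde u)$. We have shown

$$\max_{\mathcal D}|\chi|\lesssim\eta/\tau+\tau d. \tag{12}$$

By Lemma 5 and Assumption 3, the derivatives of $\chi$ up to order 34 are $\lesssim d$ on the $1$-norm ball of radius $33s$. For $\|\alpha\|_1\le33$, the forward difference of $\chi$ at $0$ with multi-index $\alpha$ and step $s$ uses only points of $\mathcal D$. It equals $s^{\|\alpha\|_1}$ times an average of $\partial^\alpha\chi$ over points of this ball. Taking $[\chi]_{33}$ at the origin, we get

$$[\chi]_{33}\lesssim s^{-33}\max_{\mathcal D}|\chi|+sd. \tag{13}$$

Let $\Phi^+$ be the right inverse of $\Phi'(0)$ from Assumption 3. The map $x\mapsto\Phi(\Phi^+x)$ has differential $I$ at $0$. By the chain rule, each derivative of $\chi(\Phi^+x,\tilde u)$ of order at most 33 at the origin equals the corresponding derivative of $\psi$, plus lower-order derivatives of $\psi$ with coefficients $\lesssim1$. Induction on the order gives

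$$[\psi]_{33}\lesssim[\chi]_{33}. \tag{14}$$

Combine Lemma 7 with (12)–(14), and insert $\tau=s^{34}$ and $\eta=s^{69}\epsilon$. For some $\Lambda=(n\kappa)^{C'}$ with $C'$ independent of $C_1$,

$$d\le\Lambda\big(s^{-33}\eta/\tau+s^{-33}\tau d+sd\big)=\Lambda(s^2\epsilon+2sd).$$

For large $C_1$, we have $\Lambda s\le1/4$, and therefore $d\le s\epsilon/2$. By Lemma 5, the errors in question are $\lesssim s\epsilon$. They are thus at most $\epsilon/4$ for large $C_1$. ∎

We now fix $C_1$ as required by Lemmas 8 and 9 and prove the theorem.

*Safety and number of experiments.* By Assumption 2, all states with $\|x\|\le1/\kappa$ satisfy the constraints, and the backup is safe from them. Assumption 3 and Lemma 8 thus show that every experiment is safe. There are $|\mathcal D|N_{\rm r}$ experiments, and $|\mathcal D|\le(\ell+m+1)^{33}$. This gives (7).

*Accuracy.* There are $|\mathcal D|(3n+|\mathcal I_g|)$ averages. Each deviates from its mean by more than $\eta$ with probability at most $2\exp(-N_{\rm r}\eta^2/(2\sigma^2))$. By a union bound, none does with probability at least $1-\delta$. In this event, the true robot and the true initial states are feasible in the fitting stage. Every feasible fit matches the noise-free measurements within $2\eta$, so Lemma 9 gives the accuracy $\epsilon/4$.

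*Optimality.* Every $e$-trajectory of either system is now an $(e+\epsilon/4)$-trajectory of the other, and their constraint values differ by at most $\epsilon/4$. With $e=3\epsilon/4$, this gives $S_\epsilon\subseteq\hat S$ and $\hat f\ge f_\epsilon$ on $S_\epsilon$. With $e=\epsilon/2$, it gives $\hat S\subseteq S_{\epsilon/2}$ and $f_{\epsilon/2}\ge\hat f$ on $\hat S$. If $S_\epsilon\ne\varnothing$, a policy is therefore returned, and

$$f(\hat a)\ge f_{\epsilon/2}(\hat a)\ge\hat f(\hat a)\ge\sup_{\hat S}\hat f-\epsilon\ge\sup_{S_\epsilon}f_\epsilon-\epsilon.$$

This proves Theorem 2. ∎
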